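# Typical Topological Complexity of Random Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network with independent Gaussian couplings has, on average, exponentially many equilibria when its disorder parameter $\sigma$ exceeds $1$. Such an average may be carried by rare networks. We consider bounded odd sigmoids that are concave on the positive axis and mildly regular at the origin. We prove that the number of equilibria has almost surely the same exponential rate as its mean in three cases: at every $\sigma>1$ for the saturated linear sigmoid; at all large $\sigma$ for every such sigmoid; and at all $\sigma>1$ close to $1$ when the sigmoid has a negative third derivative at the origin. The typical complexity tends to the universal value $\log(e^{-1/\pi}+\operatorname{erf}\pi^{-1/2})$ at strong disorder. The proof reduces the problem to an inequality for the Gaussian length of a plane curve. For $\tanh$, this inequality remains unproved on a compact interval of intermediate $\sigma$.

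---

A neural circuit is built with one set of synapses and keeps it over the time scale of its activity. When the synapses are modeled as random, the relevant predictions are therefore those that hold for almost every realization. For a quantity that grows exponentially with the number of neurons, these need not agree with the average over realizations.

In spin glasses this is the distinction between quenched and annealed complexity. The two have been shown to agree in certain rotation invariant models by the second moment method [1,2]. No such symmetry is available in the random neural network [3]

$$\dot x_i=-x_i+\sum_{j=1}^nJ_{ij}S(x_j),\tag{1}$$

where the $J_{ij}$ are independent centered Gaussian variables of variance $\sigma^2/n$. Throughout, a *sigmoid* is an odd, bounded, nondecreasing function $S$, concave on $[0,\infty)$, with $S'(x)=1+O(|x|)$ at the origin. At the countably many possible corners, $S'$ denotes the outer derivative. Examples are $\tanh$ and the *saturated linear* sigmoid $\max(-1,\min(x,1))$.

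Mean-field theory predicts that (1) becomes chaotic at $\sigma=1$ [3]. Wainrib and Touboul [4] argued that the mean number of equilibria then grows exponentially, at the rate $(\sigma-1)^2$ near the transition. Stubenrauch *et al.* [5] derived, by physical methods, a formula for the annealed rate for $\tanh$ at all $\sigma$. They found a cubic onset instead, and a finite limit at strong disorder. Touboul [6] proved the annealed formula and the cubic law for smooth sigmoids, counting equilibria away from the origin. These results bound the typical number only from above. Simulations suggest that the bound is close to the truth [5], but a replica calculation gives a strict gap in a related threshold-linear network [7], and the quenched complexity is listed as future work in [8].

In this Letter we prove the matching lower bound in the cases listed below, and in particular throughout the phase $\sigma>1$ for the saturated linear network.

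Let $A_n(\sigma)$ be the number of solutions of $\mathbf x=\mathbf JS(\mathbf x)$. Write $\varphi_D$ for the centered Gaussian density of variance $D$ on $\mathbb R$, $\varphi=\varphi_1$, and $\Phi$ for the standard Gaussian distribution function. For $\kappa>0$, $t\in[0,1]$ and $s\in\mathbb R$, set

$$f(x)=\frac{\sigma S(\sqrt\kappa\,x)}{\sqrt\kappa},\qquad w=\sqrt{1+tf'^2},\qquad Z=\int we^{-sf^2/2}\varphi\,dx,$$

and let $\mu$ be the probability measure with density $we^{-sf^2/2}\varphi/Z$. In these variables the annealed rate of [5,6] is

$$\Sigma(\sigma)=\sup_{\kappa,t}\,\inf_s\Psi(\kappa,t,s),\qquad \Psi=\log Z+\frac{s-t}2.\tag{2}$$

We say that an event has *overwhelming probability* if it fails with probability $O(n^{-q})$ for every $q$.

**Theorem.** *Let $S$ be a sigmoid and $\sigma>1$. Assume one of the following:*

*(a) $S$ is the saturated linear sigmoid;*

*(b) $\sigma$ is large enough, depending on $S$;*

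*(c) $S$ is $C^3$ near $0$, $S'''(0)<0$, and $\sigma$ is close enough to $1$, depending on $S$.*

*Then $\Sigma(\sigma)>0$ and, for every $\epsilon>0$, with overwhelming probability*

$$e^{n(\Sigma(\sigma)-\epsilon)}\le A_n(\sigma)\le e^{n(\Sigma(\sigma)+\epsilon)}.\tag{3}$$

*Thus $\frac1n\log A_n\to\Sigma$ almost surely. Both $\frac1n\mathbb E\log A_n$ and $\frac1n\log\mathbb EA_n$ have the same limit. For every sigmoid,*

$$\lim_{\sigma\to\infty}\Sigma(\sigma)=\log\big(e^{-1/\pi}+\operatorname{erf}\pi^{-1/2}\big)\approx0.264,\tag{4}$$

*and in case (a), $\Sigma(\sigma)\sim(\sigma-1)^2/3$ as $\sigma\downarrow1$.*

The constant in (4) was found for the annealed rate of $\tanh$ in [5]. We shall prove (3) for every sigmoid and every $\sigma>1$ satisfying the one-variable inequality (9) below, and then verify (9) in the three cases. Constants $c,C>0$ are independent of $n$ and may change from line to line.

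We first describe the saddle point of (2). The function $\Psi$ is smooth, as one sees by integrating in the variable $\sqrt\kappa x$, and strictly convex in $s$. Its derivatives are

$$2\partial_s\Psi=1-\mu(f^2),\qquad2\partial_t\Psi=\mu(f'^2/w^2)-1,\qquad2\kappa\partial_\kappa\Psi=\mu(x^2+sf^2)-1.$$

For $s=t>0$, $Z$ is the integral of $\varphi(|z|)$ against arc length on the curve $z=(x,\sqrt tf(x))$. On each half of the curve, arc length dominates $d|z|$. The curve is not straight, so $Z>1$. Still with $s=t$, as $\kappa\to0$ we have $\Psi\to0$ and $\mu(f^2)\to\sigma^2/(1+t\sigma^2)$, uniformly in $t$. For small $\kappa$ there is therefore a $t\in(0,1)$ with $\mu(f^2)=1$, so that $s=t$ minimizes $\Psi$. This proves $\Sigma>0$.

The function $\inf_s\Psi$ is upper semicontinuous. It is nonpositive for $t=0$ (take $s=0$) and for $\kappa\ge\sigma^2\sup S^2$ (let $s\to-\infty$). Its supremum is thus attained at a point with $t>0$ and $0<\kappa<\sigma^2\sup S^2$. There $f^2-1$ takes both signs, so the minimizer $s$ exists and depends smoothly on $(\kappa,t)$. Since $\partial_t\Psi<0$ at $t=1$, the point is interior, and

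$$\mu(f^2)=1,\qquad\mu(f'^2/w^2)=1,\qquad\mu(x^2)=1-s.\tag{5}$$

The function $w$ is even, nonconstant and nonincreasing on $\mathbb R_+$. Integrating the derivative of $xwe^{-sf^2/2}\varphi$ and using (5) gives

$$s\,\mu\big(f(f-xf')\big)=\frac1Z\int|x|\,e^{-sf^2/2}\varphi\;|dw|>0.\tag{6}$$

By concavity $f(f-xf')\ge0$, so $s>0$. Since $|f|\le\sigma|x|$ and $f'\le\sigma$, (5) also gives $s,t\le1-\sigma^{-2}$.

We next prove the upper bound in (3). The method is that of [4–6]; we give the argument because we allow corners and count equilibria arbitrarily close to $0$. Put $v=\sigma^2|S(\mathbf x)|^2/n$ and $\Delta=\operatorname{diag}(S'(x_i))$. The Kac–Rice formula reads

$$\mathbb EA_n-1=\int\mathbb E\big[\,|\det(\mathbf I-\mathbf J\Delta)|\ \big|\ \mathbf JS(\mathbf x)=\mathbf x\big]\prod_i\varphi_v(x_i)\,d\mathbf x.$$

It holds for Lipschitz $S$ by the area formula: on $\{x_j\ne0\}$, with the other columns fixed, the equilibrium equation expresses the $j$th column of $\mathbf J$ as a locally Lipschitz function of $\mathbf x$.

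Let $\mathbf u=S(\mathbf x)/|S(\mathbf x)|$. Given the restriction of $\mathbf J$ to $\mathbf u^\perp$, the determinant is affine in the independent Gaussian vector $\mathbf{Ju}$. By Cauchy–Schwarz, the conditioning therefore multiplies its second moment by at most $1+|\mathbf x|^2/v$. Distinct principal minors of $\mathbf J$ are orthogonal in $L^2$, and $k!\le e\sqrt n\,(k/e)^k$ for $k\le n$. Hence

$$\mathbb E\det(\mathbf I-\mathbf J\Delta)^2=\sum_{I\subset\{1,\dots,n\}}|I|!\prod_{i\in I}\frac{\sigma^2S'(x_i)^2}n\le e\sqrt n\sum_{t\in\{0,\frac1n,\dots,1\}}e^{-nt}\prod_i\big(1+t\sigma^2S'(x_i)^2\big).$$

On the shell $\kappa e^{-1/n}\le v\le\kappa$ we have $\prod\varphi_v(x_i)\le\sqrt e\prod\varphi_\kappa(x_i)$ and, after rescaling $\mathbf x$ by $\sqrt\kappa$, $n-1\le|f(\mathbf x)|^2\le n$. So for any $s$, one shell and one value of $t$ contribute at most

$$Cn\,e^{|s|/2}\sqrt{1+\mu(x^2)}\;e^{n\Psi(\kappa,t,s)}.$$

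For $\kappa\le\sigma^2\sup S^2$ we can choose $s$ so that $\Psi\le\Sigma+\epsilon$, with $s$ and $\mu(x^2)$ uniformly bounded: take $s=t$ for small $\kappa$ and use compactness elsewhere. The region $|\mathbf x|\ge e^{-n^2}$ is covered by $O(n^3)$ shells.

In the remaining ball, use $\det(\mathbf I-\mathbf J\Delta)=\det(\mathbf I-\Delta\mathbf J)$. The conditioning gives

$$|(\mathbf I-\Delta\mathbf J)\mathbf u|=|S(\mathbf x)-\Delta\mathbf x|/|S(\mathbf x)|\le C|\mathbf x|.$$

By Hadamard's inequality the Kac–Rice integrand is at most $|\mathbf x|(C\sqrt n/|\mathbf x|)^n$, whose integral over the ball is at most $C^ne^{-n^2}$. We conclude that

$$\limsup\frac1n\log\mathbb EA_n\le\Sigma.\tag{7}$$

Markov's inequality gives the upper bound in (3). Once (3) is proved, the convergence statements follow from (7), Jensen's inequality, $A_n\ge1$ and the Borel–Cantelli lemma.

For the lower bound, fix a saddle point $(\kappa,t,s)$ as above. Consider the plane curve $z(x)=(x,\sqrt sf(x))$, and let $m$ be the image of $w\,dx$ under $z$. Its Gaussian length at center $\zeta\in\mathbb R^2$ and scale $D$ is

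$$F_D(\zeta)=\int\varphi_D(|z-\zeta|)\,m(dz).$$

This is a weighted version of the functional used by Colding and Minicozzi for mean curvature flow [9]. We have $F_1(0)=Z$, and $\mu(|z|^2)=1$ by (5). For $|r|<1$ and $\beta=r/(1-r^2)$, define

$$G(r)=\frac1Z\int F_{1-r^2}(rz)\,d\mu=\frac1{\sqrt{1-r^2}}\iint e^{\beta\langle z_1,z_2\rangle-\beta r(|z_1|^2+|z_2|^2)/2}\,d\mu\,d\mu.\tag{8}$$

*We claim that the lower bound in (3) holds whenever*

$$G(r)<1\qquad\text{for all }0<r<1.\tag{9}$$

The function $G$ is even. The covariance matrix $\Gamma$ of $z$ has trace $1$, and is nonsingular because $f$ is not linear. Expanding (8) gives

$$G(r)=1-r^2\det\Gamma+O(r^4).\tag{10}$$

Thus (9) implies $G(r)\le e^{-c\beta^2}$ on each bounded range of $\beta$.

The proof of the claim has three parts. We bound the second moment of a weighted volume of approximate equilibria, show that this volume is rarely small, and convert approximate equilibria into exact ones.

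Fix $0<\epsilon<\Sigma/4$. Let $\operatorname{osc}(x)$ be the oscillation of $f'$ on the interval of center $x$ and radius $\rho(1+|x|)$. By dominated convergence we may choose $\rho>0$ with $\mu(\operatorname{osc})\le\epsilon/8$. Let $\mathcal T\subset\mathbb R^n$ be the set where

$$\big||\mathbf x|^2-n(1-s)\big|+\big||f(\mathbf x)|^2-n\big|\le C_0\sqrt n,\qquad\max_i|x_i|\le2\sqrt{\log n},$$

$$\sum_i\operatorname{osc}(x_i)\le\frac{\epsilon n}4,\qquad\sum_i\big(f(x_i)-x_if'(x_i)\big)^2\ge c_0n.$$

For suitable $C_0,c_0>0$ and large $n$, $\mu^{\otimes n}(\mathcal T)\ge1/2$. Let $\nu$ be $\mu^{\otimes n}$ conditioned on $\mathcal T$.

With $\mathbf B=\mathbf J/\sigma$, the equilibria are $\sqrt\kappa$ times the solutions of $\mathbf x=\mathbf Bf(\mathbf x)$. Set $K=e^{n^{4/5}}$, $\eta=K^{-5}$, $a_{\mathbf x}=|f(\mathbf x)|^2/n+\eta^2$, and

$$\ell_i(\mathbf x)=\frac{\varphi_{\eta^2}\big(x_i-(\mathbf Bf(\mathbf x))_i\big)}{\varphi_{a_{\mathbf x}}(x_i)},\qquad\ell=\prod_i\ell_i,\qquad L=\int\ell\,d\nu.$$

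The factor $\ell_i$ depends only on the $i$th row of $\mathbf B$ and has mean $1$, so $\mathbb EL=1$. For two points $\mathbf x,\mathbf y$, put

$$r=\frac{\langle f(\mathbf x),f(\mathbf y)\rangle}{n\sqrt{a_{\mathbf x}a_{\mathbf y}}},\qquad\hat x_i=\frac{x_i}{\sqrt{a_{\mathbf x}}},\qquad\hat y_i=\frac{y_i}{\sqrt{a_{\mathbf y}}}.$$

Gaussian convolution and Mehler's formula give

$$k_i:=\mathbb E\,\ell_i(\mathbf x)\ell_i(\mathbf y)=\frac1{\sqrt{1-r^2}}\exp\frac{2r\hat x_i\hat y_i-r^2(\hat x_i^2+\hat y_i^2)}{2(1-r^2)}=\sum_{j\ge0}r^jH_j(\hat x_i)H_j(\hat y_i),\tag{11}$$

where the $H_j$ are the orthonormal Hermite polynomials. Evaluating the two factors on rows of correlation $\theta$ replaces $r$ by $\theta r$. Hence the $j$th term is the scalar product of their Hermite components of degree $j$. Write $k=\prod k_i$.

We begin with the nearly aligned pairs $\mathcal N=\{1-r^2<\delta\}$. *For $\delta$ small enough and $n$ large,*

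$$\iint_{\mathcal N}k\,d\nu\,d\nu\le e^{-n(\Sigma-2\epsilon)}.\tag{12}$$

Indeed, Gaussian regression gives $k=\prod_i\varphi_D(y_i-\lambda x_i)/\varphi_{a_{\mathbf y}}(y_i)$, where $\lambda=r\sqrt{a_{\mathbf y}/a_{\mathbf x}}$ and

$$D=a_{\mathbf y}(1-r^2)=\tfrac1n|f(\mathbf y)-\lambda f(\mathbf x)|^2+\eta^2(1+\lambda^2).$$

On $\mathcal N\cap\mathcal T^2$ we have $\eta^2\le D\le2\delta$ and $\big||\lambda|-1\big|\le2\delta$. The density of $\nu$, divided by $\prod\varphi_{a_{\mathbf y}}(y_i)$, is at most $Z^{-n}e^{-sn/2+O(\sqrt n)}\prod w(y_i)$. Insert the factor

$$\exp\Big(\frac{tn}2-\frac{t|f(\mathbf y)-\lambda f(\mathbf x)|^2}{2D}\Big)\ge1.$$

Then round $(\lambda,D)$ to a grid of mesh $\eta^5$ in the above range. This changes the logarithm of the integrand by $O(n\eta)$, and the grid has $e^{o(n)}$ points. With $\tilde z(y)=(y,\sqrt tf(y))$, the integral over $\mathbf y$ is therefore at most

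$$e^{-n\Sigma+o(n)}\max_{\lambda,D}\prod_i\int\varphi_D\big(|\tilde z(y)-\lambda\tilde z(x_i)|\big)\,|\tilde z'(y)|\,dy.$$

In the $i$th factor, let $u$ be the unit vector along $\tilde z'(\lambda x_i)$. The function $\langle\tilde z,u\rangle$ is increasing. Projecting on $u$ shows that the integral is at most $1$ if $|\tilde z'|$ is replaced by $\langle\tilde z',u\rangle$.

The difference $|\tilde z'|-\langle\tilde z',u\rangle$ is at most $2|f'(y)-f'(\lambda x_i)|$. If $2\delta\le\rho$, this is at most $2\operatorname{osc}(x_i)$ for $|y-\lambda x_i|\le\rho$, and it is at most $2\sigma$ everywhere. The Gaussian factor is at most $\varphi_D(y-\lambda x_i)$. By Chebyshev's inequality, the $i$th integral is at most $1+2\operatorname{osc}(x_i)+4\sigma\delta/\rho^2$. For small $\delta$ the product is at most $e^{\epsilon n}$, which proves (12).

Condition (9) controls the other pairs. *There is $c_1>0$ such that, for large $n$,*

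$$\iint e^{c_1nr^2}k\,d\nu\,d\nu\le n^2.\tag{13}$$

By (12), $\mathcal N$ contributes at most $1$ if $c_1\le\Sigma/2$. For $b\ge0$, let $r_b\in[0,1)$ solve $r_b/(1-r_b^2)=b$, and put $\Lambda(b)=\frac12\log(1-r_b^2)+br_b$. Then $\Lambda'(b)=r_b\le\min(b,1)$. For a pair in $\mathcal T^2\setminus\mathcal N$, set

$$Q=\sum_i\langle z(x_i),z(y_i)\rangle=\langle\mathbf x,\mathbf y\rangle+snr\sqrt{a_{\mathbf x}a_{\mathbf y}},\qquad b=\frac{|r|}{(1-r^2)\sqrt{a_{\mathbf x}a_{\mathbf y}}}\le\frac2\delta.$$

From (11) and the definition of $\mathcal T$,

$$c_1nr^2+\log k\le b|Q|-n\Lambda(b)+(2c_1n+C\sqrt n)\,b^2.$$

Since $|Q|\le Cn$, rounding $b$ down to a multiple of $1/n$ changes the right side by $O(1)$. For each of the $O(n)$ resulting values, (8) and the symmetry of $\mu$ give

$$\iint e^{b|Q|-n\Lambda(b)}\,d\nu\,d\nu\le8\,e^{C\sqrt n\,b^2}G(r_b)^n\le8\,e^{(C\sqrt n-cn)b^2}.$$

Taking $c_1<c/4$ and summing proves (13).

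By the Paley–Zygmund inequality, $\mathbb P(L\ge1/2)\ge1/(4n^2)$. We now improve this. *With $T=n^{3/5}$,*

$$L>e^{-T}\quad\text{with overwhelming probability.}\tag{14}$$

We estimate the effect of one equation at a time, an idea used for the perceptron in [10,11]. Let $L_i=\int\prod_{j\ne i}\ell_j\,d\nu$ be the average of $L$ over the $i$th row. Let $\nu_i$ be the probability measure $L_i^{-1}\prod_{j\ne i}\ell_j\,d\nu$, and write $\langle\cdot\rangle_i$ for integration against $\nu_i^{\otimes2}$.

The left side of (13) equals $\mathbb E\big[L_i^2\langle k_ie^{c_1nr^2}\rangle_i\big]$. The kernel $e^{c_1nr^2}$ is positive definite, so it equals $\langle\Xi(\mathbf x),\Xi(\mathbf y)\rangle$ for a map $\Xi$ into a Hilbert space. The left side of (13) is then also $\mathbb E\|\int\ell\,\Xi\,d\nu\|^2$. By Jensen's inequality in the $i$th row, it dominates $\mathbb E\big[L_i^2\langle e^{c_1nr^2}\rangle_i\big]$. Therefore, with overwhelming probability,

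$$L_i^2\big\langle(1+k_i)e^{c_1nr^2}\big\rangle_i\le e^T.$$

Condition on the other rows, assume this bound, and suppose first that $L_i\ge e^{-2T}$. Then

$$\big\langle(1+k_i)\mathbf 1_{|r|>n^{-1/10}}\big\rangle_i\le e^{5T-c_1n^{4/5}}\le e^{-T}.$$

On $\mathcal T^2$, the function of $r$ in (11) is bounded by a constant on the complex disc $|r|\le1/\log n$. Cauchy's estimate gives $|H_j(\hat x_i)H_j(\hat y_i)|\le C(\log n)^j$.

Let $U_j$ be the Hermite component of degree $j$ of $U=L/L_i=\int\ell_i\,d\nu_i$, as a function of the $i$th row. We have $U_0=1$, $\|U\|_2^2=\langle k_i\rangle_i$ and $\|U_j\|_2^2=\langle r^jH_j(\hat x_i)H_j(\hat y_i)\rangle_i$. Splitting at $|r|=n^{-1/10}$, we obtain for each fixed $d$ and large $n$

$$\sum_{j=1}^d\|U_j\|_2^2\le n^{-1/11},\qquad\Big\|U-\sum_{j=0}^dU_j\Big\|_2^2\le n^{-d/11}.$$

Gaussian hypercontractivity states that $\|P\|_q\le(q-1)^{d/2}\|P\|_2$ for $q\ge2$ and every polynomial $P$ of degree at most $d$. Apply it to $U_1+\dots+U_d$, and apply Chebyshev's inequality to the remainder. Since $d$ and $q$ are arbitrary, $|U-1|\le1/2$ with overwhelming conditional probability. If instead $L_i<e^{-2T}$, Markov's inequality gives $L\le e^{-T}$ with conditional probability at least $1-e^{-T}$.

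Let $Y$ and $Y_i$ be $\log L$ and $\log L_i$ truncated to $[-T,0]$. In both cases $|Y-Y_i|\le1$ with overwhelming probability, and always $|Y-Y_i|\le T$. So $\|Y-Y_i\|_q\le2$ for fixed $q$ and large $n$, uniformly in $i$. As $Y_i$ does not depend on row $i$, the martingale that reveals $Y$ row by row has increments of $L^q$ norm at most $4$. Burkholder's inequality gives $\|Y-\mathbb EY\|_q\le C_q\sqrt n$.

Thus $|Y-\mathbb EY|\le T/3$ with overwhelming probability. This event must meet $\{L\ge1/2\}$, so $\mathbb EY\ge-1-T/3$, and (14) follows.

We now pass to exact solutions. Let $\mathcal U$ be the set of points within distance $K^{-3}$ of a solution of $\mathbf x=\mathbf Bf(\mathbf x)$. *We claim that*

$$\mathbb E\int_{\mathcal U^c}\ell\,d\nu\le Cn^2/K.\tag{15}$$

The left side is the probability that $\mathbf x\notin\mathcal U$ under the planted law $\ell(\mathbf x)\,\nu(d\mathbf x)\,\mathbb P(d\mathbf B)$. Under this law $\mathbf x$ has distribution $\nu$. Given $\mathbf x$, the rows of $\mathbf B$ are independent and Gaussian. Their components orthogonal to $\mathbf u=f(\mathbf x)/|f(\mathbf x)|$ keep their original law and are independent of $\mathbf{Bu}$. The coordinates of $\mathbf x-\mathbf Bf(\mathbf x)$ have mean $\eta^2x_i/a_{\mathbf x}$ and variance at most $\eta^2$. Outside probability $Ce^{-cn}$, therefore,

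$$|\mathbf x-\mathbf Bf(\mathbf x)|\le n\eta,\qquad\|\mathbf B\|\le C.\tag{16}$$

Put $\Delta=\operatorname{diag}(f'(x_i))$ and $\mathbf M=\mathbf I-\Delta\mathbf B$. We invert $\mathbf M$ by the usual device of bounding the distance from each row to the span of the others [12]. Let $\mathbf M^{(i)}$ be $\mathbf M$ without row $i$, and choose a unit vector $\mathbf v_i$ in its kernel, measurably in $\mathbf M^{(i)}$.

Under (16), $\mathbf Mf(\mathbf x)=f(\mathbf x)-\Delta\mathbf x+O(n\eta)$. The coordinates of $f(\mathbf x)-\Delta\mathbf x$ are bounded, so the last condition defining $\mathcal T$ gives $|\mathbf M^{(i)}\mathbf u|\ge c$. Since $\|\mathbf M^{(i)}\|\le C$, the lines spanned by $\mathbf u$ and $\mathbf v_i$ make an angle bounded below.

This property of the angle does not involve row $i$. When it holds, $(\mathbf{Mv}_i)_i$ is conditionally Gaussian with standard deviation at least $cf'(x_i)/\sqrt n$. Outside a further probability $Cn^{3/2}/K$, each row $i$ is thus at distance at least $f'(x_i)/K$ from the span of the others. The rows with $f'(x_i)=0$ are distinct coordinate vectors. It follows that $\mathbf M$ is invertible and that the columns of $\mathbf M^{-1}\Delta$ have norm at most $K$. Hence

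$$\|(\mathbf I-\mathbf B\Delta)^{-1}\|=\|\mathbf I+\mathbf{BM}^{-1}\Delta\|\le nK.$$

The function $f'$ has bounded variation and $\mu$ has bounded density. So outside probability $Cn/K$, $f'$ oscillates by at most $K^{-2}$ on every interval $[x_i-K^{-3},x_i+K^{-3}]$. On the ball of center $\mathbf x$ and radius $K^{-3}$, the map

$$\mathbf y\mapsto\mathbf y-(\mathbf I-\mathbf B\Delta)^{-1}\big(\mathbf y-\mathbf Bf(\mathbf y)\big)$$

is then $Cn/K$-Lipschitz and moves the center by at most $n^2K^{-4}$. It has a fixed point in the ball, which proves (15).

By (14), (15) and Markov's inequality, $\int_{\mathcal U}\ell\,d\nu\ge e^{-T}/2$ with overwhelming probability. Partition $\mathcal U$ into at most $A_n$ sets of diameter at most $2K^{-3}$. Two points of $\mathcal T$ in the same set form a pair of $\mathcal N$. Cauchy–Schwarz, followed by (12) and Markov's inequality, gives with overwhelming probability

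$$\tfrac14e^{-2T}\le A_n\iint_{\mathcal N}\ell(\mathbf x)\ell(\mathbf y)\,d\nu\,d\nu\le A_n\,e^{-n(\Sigma-3\epsilon)}.$$

Since $\epsilon$ is arbitrary, (9) implies (3).

What remains is a problem in the plane. Let $\omega,\xi_0>0$, and let $u=(u_1,u_2)$ be a unit vector with $u_1\ge0$ and $u_2>0$. Call $m$ *Z-shaped* if it is $\omega$ times length on the segment $[-\xi_0u,\xi_0u]$, plus length on the two horizontal half-lines $\pm(\xi_0u+\mathbb R_+\times\{0\})$. As before, $\mu$ is proportional to $\varphi(|z|)\,m(dz)$. *If $m$ is Z-shaped and $\mu(|z|^2)=1$, then*

$$F_D(\zeta)<F_1(0)\qquad\text{for all }\zeta\in\mathbb R^2\text{ and }D\ne1.\tag{17}$$

For the saturated linear sigmoid, $m$ is Z-shaped at every $\sigma>1$. So (17) gives (9) and proves case (a).

To prove (17), put $p_1=u_1\xi-u_2d$, $p_2=u_2\xi+u_1d$ and

$$V(\xi,d)=\omega e^{-d^2/2}\big(\Phi(\xi)-\tfrac12\big)+e^{-p_2^2/2}\big(1-\Phi(p_1)\big).$$

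Integration over the three pieces gives

$$F_D(\zeta)=V(\xi_+,d)+V(\xi_-,-d),\qquad\xi_\pm=\frac{\xi_0\mp\langle\zeta,u\rangle}{\sqrt D},\qquad d=\frac{u_2\zeta_1-u_1\zeta_2}{\sqrt D}.$$

Let $h=\varphi/(1-\Phi)$. This function is convex on $\mathbb R$, with $h(x)>x$ and $0<h'<1$ [13]. We compute

$$\partial_\xi V=e^{-d^2/2}\varphi(\xi)\Big[\omega-u_1-\frac{u_2p_2}{h(p_1)}\Big],\tag{18}$$

$$\partial_dV=e^{-d^2/2}\Big[\varphi(\xi)\Big(u_2-\frac{u_1p_2}{h(p_1)}\Big)-\omega d\big(\Phi(\xi)-\tfrac12\big)\Big].$$

The hypothesis $\mu(|z|^2)=1$ says that $F_D(0)=2V(\xi_0/\sqrt D,0)$ is stationary at $D=1$. Thus $\omega=u_1+u_2\alpha$ with $\alpha=u_2\xi_0/h(u_1\xi_0)>0$. Moreover $\gamma:=u_2-u_1\alpha>0$, because $h(x)>x$.

By (18), $\partial_\xi V$ has the sign of $N(\xi,d)=\alpha h(p_1)-p_2$. This function is convex, and

$$\partial_\xi N=u_1\alpha h'-u_2\le-\gamma,\qquad\partial_dN=-u_1-u_2\alpha h'\in(-\omega,0).$$

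Hence $V(\cdot,d)$ has a unique maximizer $\xi(d)$, with $\xi(0)=\xi_0$ and $-\omega/\gamma<\xi'<0$. The function $\xi(\cdot)$ is convex, since its epigraph is $\{N\le0\}$.

Let $M(d)=V(\xi(d),d)$. At the maximizer $p_2/h(p_1)=\alpha$, so

$$M'(d)=e^{-d^2/2}\Big[\gamma\varphi(\xi(d))-\omega d\big(\Phi(\xi(d))-\tfrac12\big)\Big].$$

For $d>0$ this gives

$$M'(d)-M'(-d)=e^{-d^2/2}\int_{-\xi(d)}^{\xi(-d)}(\gamma y-\omega d)\,\varphi(y)\,dy.$$

By convexity the interval of integration has length at least $2\xi_0$. By the bounds on $\xi'$, its midpoint lies in $(0,\omega d/\gamma)$. The mean of a standard Gaussian restricted to an interval with positive midpoint lies below that midpoint, as one sees by pairing points symmetric about it. The integral is therefore negative, and

$$F_D(\zeta)\le M(d)+M(-d)\le2M(0)=F_1(0).$$

Equality requires $d=0$ and $\xi_+=\xi_-=\xi_0$, hence $D=1$. This proves (17).

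We turn to case (b), where the curve of every sigmoid becomes Z-shaped in the limit. Write $g=\sqrt tf$, $b=\sup g$ and $s=\tau t$. Suppose that $\kappa\to\infty$ and $b\to b_0\in(0,\infty)$, so that $g\to b_0\operatorname{sign}$. By concavity, for every $\rho>0$,

$$g'\to0\ \text{ uniformly on }\{|x|\ge\rho\},\qquad g'\to\infty\ \text{ uniformly on }\{|g|\le b_0-\rho\}.\tag{19}$$

A monotone curve has length at most $4R$ in any disc of radius $R$. Together with (19), this shows that length on the graph of $g$ converges to length on the step, including its vertical segment. For $\tau>0$ it follows that

$$Z\to Z_\infty(b_0,\tau)=e^{-\tau b_0^2/2}+\int_{-b_0}^{b_0}\varphi(\sqrt\tau\,y)\,dy.$$

The function $Z_\infty(\cdot,1)$ tends to $1$ at $0$ and at $\infty$. Its unique maximum is at $b_*=\sqrt{2/\pi}$, with value $Z_*=e^{-1/\pi}+\operatorname{erf}\pi^{-1/2}>1$. Let $t_*=-2\partial_\tau\log Z_\infty(b_*,1)\in(0,b_*^2)$. The strictly convex function

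$$\tau\mapsto\log Z_\infty(b_*,\tau)+t(\tau-1)/2\tag{20}$$

equals $\log Z_*$ at $\tau=1$, and is minimal there exactly when $t=t_*$. Choosing $t=t_*$ and $b=b_*$ in (2), convexity in $s$ gives $\liminf_{\sigma\to\infty}\Sigma\ge\log Z_*$.

Now take saddle points along a sequence $\sigma\to\infty$. After extraction, $\kappa$, $b$, $t$ and $t\sigma^2$ converge in $[0,\infty]$. Since $\Sigma\le\Psi(\kappa,t,t)$ and $w\le1+g'$,

$$e^\Sigma\le\int e^{-g^2/2}\varphi\,dx+2\Phi(b)-1.\tag{21}$$

Suppose that $\kappa$ stays bounded, so that $|f|\ge c\sigma\min(|x|,1)$. If $t\sigma^2\to\infty$, (21) gives $\limsup\Sigma\le0$. Otherwise $w$ is bounded and $\Sigma\le\Psi(\kappa,t,1)\to-\infty$. Both are impossible, so $\kappa\to\infty$.

The right side of (21) then tends to $Z_\infty(\lim b,1)$. This forces $b\to b_*$ and proves (4). Passing to the limit in $\Sigma\le\Psi(\kappa,t,\tau t)$ and using (20) gives $t\to t_*$. Strict convexity then gives $s/t\to1$.

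Consequently $m$ converges to the Z-shaped measure with $u=(0,1)$, $\omega=1$ and $\xi_0=b_*$. By the bound on length in discs, $F_D(\zeta)$ is uniformly bounded and converges locally uniformly in $D>0$ and $\zeta$. The laws of $z$ under $\mu$ converge with uniform Gaussian tails, so the limit also satisfies $\mu(|z|^2)=1$.

Suppose that $G(r_\sigma)\ge1$ along the sequence, with $0<r_\sigma<1$ and $r_\sigma\to r$. The case $0<r<1$ contradicts (17) for the limiting measure. The case $r=0$ contradicts (10), since the remainder there is uniform and $\det\Gamma$ has a positive limit.

If $r=1$, then $D=1-r_\sigma^2\to0$. Fix a small $\rho>0$, and let $\zeta$ be at distance at least $3\rho$ from the two corners. The part of $F_D(\zeta)$ coming from $|z-\zeta|>\rho$ is at most $\sqrt2\,e^{-\rho^2/4D}F_{2D}(\zeta)=o(1)$. On $|z-\zeta|\le\rho$, (19) shows that $m$ is at most $1+o(1)$ times Lebesgue measure in one of the two coordinates. So $F_D(\zeta)\le1+o(1)$, uniformly in such $\zeta$. The limit of $\mu$ does not charge the corners, whence $\limsup G(r_\sigma)\le1/Z_*<1$. This last contradiction proves case (b).

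Near the transition the curve is almost straight, and (9) follows from an expansion. Assume (c) and let $\sigma\downarrow1$, with constants now independent of $\sigma$. Then $s,t\to0$, so the density of $\mu$ is at most $C\varphi$ and converges to $\varphi$. By (5), $\mu(f'^2)\ge1$. Since $S'<1$ away from $0$, this forces $\kappa\to0$.

Both $f'(x)$ and $f(x)/x$ lie in $[0,\sigma]$ and equal $\sigma+O(\kappa x^2)$. On compact subsets of $(0,\infty)$ their derivatives are at most $-c\kappa$, because $S'''(0)<0$. The left side of (6) is thus at most $Cs\kappa$, and its right side is at least $c(w(1)-w(2))\ge ct\kappa$. Hence $t\le Cs$.

Write $z=R(\cos\theta,\sin\theta)$, where $R\in\mathbb R$ has the sign of $x$ and $\tan\theta=\sqrt sf(x)/x$. Then $m=W(R)\,dR$ with

$$W=\frac{\sqrt{1+tf'^2}\,\sqrt{1+s(f/x)^2}}{1+sf'f/x}.$$

The functions $W$ and $\theta$ are even, $W=1+O(s)$, and $|W(R)-W(0)|\le Cs\kappa R^2$. Let $R_1,R_2$ be standard Gaussian variables of correlation $r$, and set $X=\beta|R_1R_2|$. Averaging (8) over the sign of $R_1R_2$ gives

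$$Z^2G(r)=\mathbb E\Big[W(R_1)W(R_2)\,\frac{\cosh\big(X\cos(\theta_1-\theta_2)\big)}{\cosh X}\Big].$$

The ratio is at most $1$. Since $W$ is even with mean $Z$, its Hermite expansion gives

$$\mathbb E\,W(R_1)W(R_2)\le Z^2+r^2\operatorname{Var}W\le Z^2+Cr^2s^2\kappa^2.$$

The event $\{1\le R_1\le2,\ 1\le(R_2-R_1)/\sqrt{1-r^2}\le2\}$ has probability at least $c$, uniformly in $r\in(0,1)$. On it, $X\ge\beta\ge r$ and $1-\cos(\theta_1-\theta_2)\ge cs\kappa^2(1-r^2)$. The logarithm of the ratio is then at most

$$-X\big(1-\cos(\theta_1-\theta_2)\big)\tanh(X/2)\le-cs\kappa^2r^2.$$

Therefore $Z^2(G(r)-1)\le r^2s\kappa^2(Cs-c)<0$ for $\sigma$ close to $1$. This proves case (c).

We finally compute the onset in case (a). Let $x_0=\kappa^{-1/2}$ and let $p=\mu(|x|>x_0)$ be the saturated fraction. The second identity in (5) reads $t=1-\sigma^{-2}-p$. As $\sigma\downarrow1$ it follows that $p\to0$ and $x_0\to\infty$. The other two identities give

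$$s=1-\sigma^{-2}-\mu\big((x^2-x_0^2)_+\big)=1-\sigma^{-2}-(2+o(1))p.$$

Equation (6) becomes $s\sigma^2x_0=(\sqrt{1+t\sigma^2}-1)h(x_0)$, so $t\sim2s$. Hence $s\sim p$, $t\sim2p$ and $p\sim\frac23(\sigma-1)$.

Here $\omega^2=(1+t\sigma^2)/(1+s\sigma^2)$, $u_1\xi_0=x_0$ and $u_2^2=O(s)$. Also $1-\Phi(\xi_0)\le\varphi(\xi_0)/h(x_0)=pZ/2$. Since $2V(\infty,0)=\omega$ and $h(x)\sim x$, integrating (18) yields

$$Z-\omega=2u_2^2\int_{\xi_0}^\infty\Big[\frac\xi{h(u_1\xi)}-\frac{\xi_0}{h(u_1\xi_0)}\Big]\varphi(\xi)\,d\xi=o(p^2).$$

It follows that

$$\Sigma=\tfrac12(t-s)(\sigma^2-1)-\tfrac14(t^2-s^2)+o(p^2)\sim\tfrac34p^2\sim\tfrac13(\sigma-1)^2,$$

which completes the proof of the theorem. ∎

We have thus determined the typical topological complexity of the saturated linear network at every $\sigma>1$, and that of every sigmoidal network at strong disorder. The strong disorder limit does not depend on the sigmoid, whereas the onset does. The corner of the saturated linear sigmoid produces the exponent $2$ proposed in [4], with the constant $1/3$, in place of the cubic law for $\tanh$ [5,6]. A failure of the cubic law for nonsmooth sigmoids was anticipated in [6].

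For $\tanh$, our theorem leaves a compact interval of values of $\sigma$ in $(1,\infty)$, whose endpoints we have not made explicit. On that interval the probabilistic argument applies unchanged, and only the planar inequality (9) is missing. We conjecture that it holds there too.

---

[1] E. Subag, *The complexity of spherical p-spin models: a second moment approach*, Ann. Probab. **45**, 3385 (2017).

[2] P. Kivimae, *Concentration of equilibria and relative instability in disordered non-relaxational dynamics*, Commun. Math. Phys. (2024).

[3] H. Sompolinsky, A. Crisanti and H.-J. Sommers, *Chaos in random neural networks*, Phys. Rev. Lett. **61**, 259 (1988).

[4] G. Wainrib and J. Touboul, *Topological and dynamical complexity of random neural networks*, Phys. Rev. Lett. **110**, 118101 (2013).

[5] J. Stubenrauch, C. Keup, A. C. Kurth, M. Helias and A. van Meegen, *Fixed point geometry in chaotic neural networks*, Phys. Rev. Research **7**, 023203 (2025); arXiv:2210.07877.

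[6] J. Touboul, *On the number of equilibria of random recurrent neural networks*, arXiv:2612.43803.

[7] X. Yang, G. La Camera and G. Mongillo, *On the relationship between equilibria and dynamics in large, random neuronal networks*, arXiv:2510.19091.

[8] S. Takeuchi, T. Takahashi and Y. Kabashima, *Counting fixed points in partially symmetric randomly coupled dynamics: a replica approach*, arXiv:2612.36818.

[9] T. H. Colding and W. P. Minicozzi II, *Generic mean curvature flow I; generic singularities*, Ann. of Math. **175**, 755 (2012).

[10] M. Talagrand, *Mean Field Models for Spin Glasses*, Vols. I and II (Springer, 2011).

[11] W. Perkins and C. Xu, *Frozen 1-RSB structure of the symmetric Ising perceptron*, arXiv:2102.05163.

[12] M. Rudelson and R. Vershynin, *The Littlewood–Offord problem and invertibility of random matrices*, Adv. Math. **218**, 600 (2008).

[13] M. R. Sampford, *Some inequalities on Mill's ratio and related functions*, Ann. Math. Statist. **24**, 130 (1953).
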